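\documentclass[a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\pspace}{\textsc{pspace}}
\newcommand{\Hav}{\textsc{havannah}}
\newcommand{\Tw}{\textsc{twixt}}
\newcommand{\Hex}{\textsc{hex}}
\newcommand{\bit}{\operatorname{bit}}

\title{Havannah, TwixT and Hex are \textsc{pspace}-complete\\ on Strips of Constant Height}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The known hardness proofs for \Hav{}, \Tw{} and \Hex{} need a playing area that grows in both directions.
We show that one direction is enough.
There is a constant $h$ such that \Tw{} and \Hex{} are \pspace-complete on boards with $h$ rows, and \Hav{} is \pspace-complete on positions whose empty cells lie in $h$ consecutive rows.

The reduction for \Hav{} uses races between unfinished rings to enforce the order of moves.
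The reduction for \Tw{} and \Hex{} makes one player maintain two independent threats.
It has nearly linear size, so under the Exponential Time Hypothesis these two games cannot be solved on $n\times n$ boards in time $2^{o(n^2/\log n)}$.
\end{abstract}

\section{Introduction}

In a connection game, each player tries to join certain parts of the board with a chain of pieces.
The chain must link two opposite sides in \Hex{} and \Tw{}, while in \Hav{} a closed loop also wins.

Even and Tarjan proved that the Shannon switching game on vertices is \pspace-complete~\cite{ET}, and Reisch did the same for \Hex{}~\cite{Reisch}.
Bonnet, Jamain and Saffidine then established the \pspace-completeness of \Hav{} and \Tw{}, by reductions from \textsc{generalized geography} and from \Hex{}~\cite{BJS1}.
Their journal version also shows that \Hex{} is fixed-parameter tractable in the number of moves~\cite{BJS2}.

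One may hope for a similar algorithm when the board has few rows, since only a bounded amount of connectivity information crosses each column.
The existing reductions do not exclude this.
They all go back to \textsc{generalized geography}, which is solvable in linear time on graphs of bounded degree and bounded treewidth~\cite{Bod93}.\footnote{Without the degree bound, the edge version was recently shown to be \textsc{xnlp}-hard when parameterized by pathwidth~\cite{HV}.}
Two results point the other way.
Quantified Boolean formulas remain \pspace-complete at constant pathwidth~\cite{AO}, and a \Hex{} region with only three terminals can take infinitely many inequivalent values~\cite{DS}.

We prove that all three games are \pspace-complete when the empty cells are confined to a fixed number $h$ of rows.
For \Tw{} and \Hex{} the whole board has $h$ rows.
A \Hav{} board is a regular hexagon, so there the remaining rows are filled with stones.
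Hence, unless $\textsc{p}=\pspace$, no algorithm solves strips of height $h$ and length $n$ in time $n^{f(h)}$, for any function $f$.
For \Tw{} and \Hex{} on $n\times n$ boards, we also rule out time $2^{o(n^2/\log n)}$ under the Exponential Time Hypothesis (ETH).
Evaluating all positions takes time $2^{O(n^2)}$, so this exponent is optimal up to the logarithm.

As in~\cite{BJS1}, the input is an arbitrary position, with no condition on the number of stones of each color.
White (she) is to move against Black (he), and we ask whether she has a winning strategy.
Every move fills a cell, so the three problems are in \pspace.

\section{Havannah}

The players of \Hav{} alternately put stones on the empty cells of a hexagonal board.
A player wins with a \emph{ring} (a chain around at least one cell), a \emph{bridge} (a group containing two corners) or a \emph{fork} (a group touching three sides, corners excluded).

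As in~\cite{BJS1}, only rings will matter.
Our threats, however, are slow.
A ring that cannot be cut may still take many moves to complete, and the game is then a race.
Such frames and races are well known to players~\cite{Ewalds}.
We use their lengths to make the players visit the gadgets in an order unrelated to their places on the board.

\subsection{Narrow formulas.}

A plane polygonal drawing is \emph{narrow} if every vertical line meets it in $O(1)$ points.
All hidden constants in this paper are absolute.

\begin{lemma}\label{lem:grid}
From a narrow drawing with $N$ segments of a graph of maximum degree three, one can compute a subdivision that is an induced subgraph of a square grid with $O(1)$ rows and $O(N)$ columns.
The embedding and the left-to-right order of the vertices are preserved.
Vertices and bends are at distance at least ten from each other.
The edges of an original vertex of degree two or three leave it to the left, to the right and, for the third one, downward.
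\end{lemma}
\begin{proof}
Perturb the endpoints of the segments to distinct abscissae and sweep from left to right.
Between two endpoints, keep the $O(1)$ current edges on distinct rows, in their vertical order.
At an endpoint, a block of constant size suffices to shift these edges and to draw the new vertex or bend.
Refine the grid, reroute the edges around each vertex to obtain the required directions, and refine again.
\qed
\end{proof}

The incidence graph of a CNF formula has an edge between a variable and a clause for each occurrence.
Atserias and Oliva proved that, for some constant $w$, evaluating quantified CNF formulas whose incidence graph has pathwidth at most $w$ is \pspace-complete~\cite{AO}.

\begin{lemma}\label{lem:formula}
Evaluating a quantified CNF formula is \pspace-hard under the following restrictions.
Clauses have two or three literals.
Each variable occurs at most three times, and at most twice with the same sign.
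The incidence graph is given with a narrow drawing, and each of its cycles contains at least four clauses.
\end{lemma}
\begin{proof}
Take an instance from~\cite{AO} and compute a path decomposition of constant width~\cite{Bod96}.
All variables added below are existential and innermost.
Split long clauses into chains of 3-clauses, following the decomposition, and repeat the literal of each unit clause.
The clauses can now be placed on a horizontal line so that only $O(1)$ variables occur on both sides of any point.
Draw each variable as a horizontal segment below that line, with a branch to each of its clauses.

Cut these trees at their crossings, and make each piece a separate copy of its variable.
At each crossing, insert Lichtenstein's crossover~\cite{Lich}.
This is a fixed planar 3-CNF with four variables on its boundary, which can be satisfied exactly when opposite ones are equal.
Finally, replace each variable having $k$ occurrences by a cycle of implications on $4k$ copies, drawn around its tree, and attach the occurrences to every fourth copy.
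One copy of each original variable keeps its quantifier.
The truth value is unchanged and all restrictions hold.
\qed
\end{proof}

\subsection{Wire gadgets.}

Cell $(i,j)$ lies in row $j$.
Its neighbors are $(i\pm1,j)$, $(i,j\pm1)$, $(i+1,j+1)$ and $(i-1,j-1)$.
A \emph{stripe} consists of two consecutive rows of one color.
We start with a band of $O(1)$ stripes of alternating colors that covers the middle row of the board.
Outside the band the colors keep alternating, one row at a time, and we reverse the color of one corner in the first row and one in the last row.
No group outside the band is winning.

We modify the band at \emph{sites}, any two of which are at least five columns apart.
There are four kinds, described for a stripe in rows $0$ and $1$.
\begin{itemize}
\item A \emph{gap}: $(0,0)$ and $(0,1)$ are empty.
The gap belongs to the owner of the stripe, who reconnects the stripe by playing either cell.
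\item A \emph{cut}: $(0,0)$ and $(0,1)$ get the opposite color.
This interrupts the stripe and joins its two neighboring stripes.
\item A \emph{2-way cell}, in a white stripe: $(0,0)$ is empty and $(0,1)$ is black.
By playing there, White reconnects the stripe and Black makes a cut.
\item A \emph{3-way cell}, in a white stripe: $(0,0)$ is empty, $(1,1)$ and $(-1,0)$ are black, and $(-1,-1)$ and $(-1,-2)$ are white.
This also interrupts the black stripe below, and the six neighbors of $(0,0)$ alternate in color.
By playing there, White joins the two parts of her stripe and the next white stripe below.
Black joins the black stripe above and the two parts of the black stripe below.
\end{itemize}
The two outermost stripes are modified only by gaps.
The sites divide the stripes into \emph{slabs}.
The \emph{wire graph} of a player has a vertex for each of that player's slabs and for each site that joins or can join them as just described, with an edge when the two touch.
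The opponent's gaps are not part of it.
A path or cycle of this graph is \emph{complete} if the player has a stone in each of its gaps, 2-way cells and 3-way cells.

\begin{lemma}\label{lem:wire}
Consider a player who does not hold both cells of any gap of the opponent.
This player has a ring if and only if a cycle of their wire graph is complete.
They have a bridge or a fork only if a complete path joins two distinct slabs touching the border.
\end{lemma}
\begin{proof}
A complete cycle surrounds a slab of the opponent, so it gives a ring.
Conversely, the player's stones in the band form slabs that are two rows thick, with isolated bumps at the sites.
No cell is enclosed within one slab or at one site.
A single stone in an opposing gap is only a bump, so slabs are joined only as in the wire graph.
If no cycle is complete, each group is glued from slabs along a tree and encloses nothing.
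Finally, no slab gets joined to a row outside the band, and a single slab touches at most one corner and two sides.
\qed
\end{proof}

\subsection{Variable and clause gadgets.}

Let $\Phi$ be as in Lemma~\ref{lem:formula}, with variables $v_1,\dots,v_n$ in the order of quantification.
Black is the existential player, and a literal will be true when he holds its cell.

Variable $v_i$ gets two \emph{literal cells} $x_i,\bar x_i$, their \emph{partners} $x_i',\bar x_i'$, and a \emph{clock} $c_i$.
A \emph{target} is a set of cells assigned to one player, written $W\{\dots\}$ or $B\{\dots\}$.
We build an ordered list of targets.
For $i=1,\dots,n$ it contains
\[
\begin{array}{ll}
W\{x_i,\bar x_i\},\ B\{c_i\},\ W\{x_i,x_i'\},\ W\{\bar x_i,\bar x_i'\} &\quad\text{if $v_i$ is universal,}\\[2pt]
B\{c_i\},\ W\{x_i,\bar x_i\},\ W\{x_i,x_i'\},\ W\{\bar x_i,\bar x_i'\} &\quad\text{if $v_i$ is existential.}
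\end{array}
\]
Then comes one white target per clause, made of its literal cells.
The last target is $B\emptyset$.
If the list has $r$ targets, the $k$-th has \emph{weight} $36r+6k$.
The weights are thus distinct multiples of $6$ between $36r$ and $42r$.

A white target with $k$ cells is drawn as a cycle through these cells, formed by $k$ curves called its \emph{sides}.
In the drawing of $\Phi$, replace each variable by the two-sided cycle of $W\{x_i,\bar x_i\}$, and each clause, with its edges, by a thin two- or three-sided cycle.
This is planar because a variable has at most three edges.
Draw the cycles of $W\{x_i,x_i'\}$ and $W\{\bar x_i,\bar x_i'\}$ inside that of $W\{x_i,\bar x_i\}$.

A literal cell has up to three short \emph{arms}, on which the sides end.
Its variable cycle and its partner cycle use the same two arms, and each of its at most two clause cycles uses one of the other pairs of arms.
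An arm that serves several sides branches as a binary tree.
We obtain a narrow drawing $D$ of maximum degree three.

\subsection{Assembling the position.}

Apply Lemma~\ref{lem:grid} to $D$.
Each grid row becomes a white stripe.
Each grid column becomes a \emph{block} of board columns, wide enough to keep its sites apart.
A literal cell or partner becomes a 2-way or 3-way cell, the latter including its downward grid edge.
Every other vertical grid edge of $D$ becomes a cut in a black stripe.

A \emph{piece} is the part of a stripe between two consecutive blocks, or between the border and the nearest block.
All gaps lie in pieces.
For a white target with $k$ cells and weight $w$, put $w/k$ gaps on each side; a local detour provides a horizontal edge if necessary.
The arms get no gaps.

The black targets are placed apart from one another, to the right of $D$.
For $B\{c_i\}$, put a cut and the 2-way cell $c_i$ in one white stripe, in two consecutive blocks.
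For $B\emptyset$, use two cuts.
If the weight is $w$, each of the two black pieces between these sites gets $w/2$ gaps.

Every other piece, of either color, is \emph{heavy}: it gets $48r$ gaps.
This includes the first and last piece of every stripe.
The position has polynomial size, and its empty cells lie in $O(1)$ rows.
Each target has a cycle in the wire graph of its owner, with as many gaps as its weight.

\begin{lemma}\label{lem:cycles}
Every other cycle of either wire graph has at least $48r$ gaps.
So does every path between two distinct slabs touching the border.
\end{lemma}
\begin{proof}
Such a path contains a heavy piece.
A cycle cannot stay in one block, where each stripe can be crossed in at most one place.
Hence a black cycle without a heavy piece is the cycle of a target, and a white cycle without a heavy piece lies in $D$.

A cell with its arms forms a tree, so a cycle of $D$ uses at least two sides.
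If it uses four or more, it has at least $4\cdot 36r/3=48r$ gaps.
If it uses at most three, they belong to one target, since otherwise the incidence graph would have a cycle with at most three clauses.
The two sides of a target at a cell end on different arms.
The cycle therefore passes through all cells of this target and is its cycle.
\qed
\end{proof}

In the strategies below, the winning player may declare disjoint \emph{pairs} of empty cells.
Whenever the opponent plays in an empty pair or in an empty gap of the winning player, that player takes the other cell.
We call such a player \emph{careful}, and we leave these exchanges out of the description of the play.

\begin{lemma}\label{lem:race}
Suppose that a careful player holds all cells of one of their targets, and that every earlier target of the opponent contains a stone or a pair of the careful player.
If the opponent has played in at most two of their own gaps, the careful player wins, whoever is to move.
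\end{lemma}
\begin{proof}
Let $w$ be the weight of the target.
The careful player completes its cycle in at most $w$ moves, not counting the exchanges.
By then the opponent has played in at most $w+2$ of their own gaps.
Their earlier targets are blocked.
By Lemmas~\ref{lem:wire} and~\ref{lem:cycles}, any other way to win needs at least $w+6$ gaps.
\qed
\end{proof}

\begin{theorem}\label{thm:hav}
There is a constant $h$ such that \Hav{} is \pspace-complete on positions whose empty cells lie in $h$ consecutive rows.
\end{theorem}
\begin{proof}
We show that White wins if $\Phi$ is false and that Black wins if it is true.
The winner is careful and chooses the values of their variables by a winning strategy for the formula.
There is one round per variable, and White starts each round.

Suppose that $\Phi$ is false.
A reply is \emph{forced} below when White would otherwise take that cell and win by Lemma~\ref{lem:race}.
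If $v_i$ is universal, White takes the cell $\ell$ of the literal that she wants to be false.
She holds all earlier clocks, so the reply $\bar\ell$ is forced.
She then takes $c_i$, and the reply $\ell'$ is forced.

If $v_i$ is existential, she takes $c_i$.
If Black answers with a literal cell $\ell$ of $v_i$, she takes $\bar\ell$, and the reply $\bar\ell'$ is forced.
If he answers elsewhere, she takes a literal cell $\ell$ of $v_i$ whose partner is empty, and on her next move one of $\bar\ell$ and $\ell'$.
Black has made only two other moves, so Lemma~\ref{lem:race} applies.
If all rounds are completed, White holds every clock and all cells of a false clause, and she wins by the same lemma.

Suppose now that $\Phi$ is true.
At the start of round $i$, every white target of an earlier variable will contain a black stone or a pair.
Black answers as follows.
\begin{itemize}
\item If $v_i$ is universal and White takes one of its literal cells, he takes the other.
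\item If White takes $c_i$ after such an exchange, he takes the partner of her literal cell, and the round ends.
\item If White takes $c_i$ without such an exchange, he takes a literal cell $\ell$ of $v_i$, declares the pair $\{\bar\ell,\bar\ell'\}$, and the round ends.
For a universal variable, $\ell$ is arbitrary.
\item After any other move he takes $c_i$, and declares $\{x_i,\bar x_i\}$ a pair if both cells are empty.
He then wins by Lemma~\ref{lem:race}.
\end{itemize}
If all rounds are completed, every clause contains a black stone, and Lemma~\ref{lem:race} applies to $B\emptyset$.
\qed
\end{proof}

\section{TwixT and Hex}

In both games White wants to join the top and bottom of the board, and Black the left and right.
\Hex{} is played with stones on a parallelogram of hexagonal cells.
\Tw{} is played with pegs in a square array of holes, whose border lines are reserved for the player who must join them.
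Two pegs of one color at a knight's move may be linked, provided that links do not cross.
Our proof also covers the variant in which a player's own links may cross.

We first work with the Shannon game on a plane graph.
Some vertices, called \emph{junctions}, belong to White from the start, among them the terminals $s$ and $t$.
The players alternately take the other vertices, called \emph{cells}.
White wins if she obtains an $s$--$t$ path, and Black wins otherwise.
An extra cell never harms Black, so we allow him to pass.

Speed plays no role in this game, so races are not available.
Instead, White gets two sequences of forcing moves, of the kind used in~\cite{ET,Reisch}.
Black can destroy either one with a single move.
White must therefore keep making moves that enable both, and the two sequences check that these moves come in the right order.

\subsection{The relay game.}

Fix a finite alphabet $\Sigma$ with a map $\bit\colon\Sigma\to\{0,1\}$.
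A \emph{relay game} is given by an even number $d\ge4$, a number $M$ of steps, and a set of allowed triples of letters for each step.
At step $\tau$, White writes a letter $\sigma_\tau$; then, if $\tau<M$, Black chooses a bit $\beta_\tau$.
The letter is \emph{legal} if $(\sigma_{\tau-d+1},\sigma_{\tau-1},\sigma_\tau)$ is allowed and, for $\tau\ge3$, $\bit(\sigma_\tau)=\beta_{\tau-2}$.
The first entry of the triple is ignored unless $\tau$ is odd and $\tau>d$, and the second is ignored for $\tau=1$.
White wins if she writes $M$ legal letters.

\begin{lemma}\label{lem:relay}
For a suitable fixed $\Sigma$, a quantified 3-CNF formula with $N$ variables and clauses in total can be turned in polynomial time into a relay game with $M=O(N\log N)$ that White wins exactly when the formula is true.
\end{lemma}
\begin{proof}
We may assume that the first variable is existential.
We make repeated passes over a register with one field per variable, in the order of quantification, followed by one field per clause.
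Let $d=2N$.
The visit to field $i$ in pass $j\ge0$ takes steps $dj+2i-1$ and $dj+2i$.
A letter consists of a field content, a finite memory and its bit.

The odd step $\tau$ must copy the content from $\sigma_{\tau-d+1}$ and the memory from $\sigma_{\tau-1}$, using blanks initially.
The even step updates both, by a rule that may depend on $i$ and $j$.
The rule may use a choice by White, or the bit that Black chose right after the previous visit.

In pass $0$, White sets the existential variables and Black's bits set the universal ones.
At each clause, Black's bit says whether he challenges it.
At the first challenged clause, White records a choice of one of its literals.
In pass $1$ she marks exactly one variable.
There follows one pass for each binary digit of a variable index.
In such a pass, the memory carries this digit and the value of the marked variable to the challenged clause, if there is one.
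The digit must agree with that of the variable in the chosen literal, and the value must make the literal true.
White can complete these passes exactly when no false clause was selected.
\qed
\end{proof}

\subsection{Two planar tests.}

For each step $\tau$ we create a cell $x_{\tau,\sigma}$ for every letter $\sigma$, called a \emph{gate}.
For $\tau<M$ we also create a set $Y_\tau=\{y^0_\tau,y^1_\tau\}$ of two cells, called \emph{fuses}.
We put $Y_\tau=\emptyset$ for $\tau\ge M$.
These gates and fuses are the \emph{items}.
White will write $\sigma$ by taking $x_{\tau,\sigma}$, and Black will choose $\beta$ by taking $y_\tau^{1-\beta}$.

The items lie on a horizontal line.
Those of step $\tau$ are consecutive: first $y^0_\tau$, then $y^1_\tau$, then the gates.
Their \emph{position} is $\tau$ if $\tau$ is even, and $\tau-d+2$ if $\tau$ is odd.
Thus step $\tau-2$ is two positions to the left of step $\tau$.
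For odd $\tau>d$, step $\tau-d+1$ lies between them.

We define two families of sets of items.
The family $\mathcal F_1$ is read from left to right and consists of the sets $V\cup W$ with
\begin{align*}
V&=\{x_{\tau,\sigma},\,x_{\tau-2,\varepsilon},\,x_{\tau-d+1,\gamma}\}\cup Y_\tau\cup\{y^0_{\tau-2}\text{ if }\bit(\sigma)=0\},\\
W&=\{x_{\mu-1,\delta}\}\cup Y_{\mu+1}.
\end{align*}
Here $(\gamma,\delta,\sigma)$ is allowed at step $\tau$, the letter $\varepsilon$ is arbitrary, and $\mu$ is any step with $\mu\equiv\tau\pmod 4$.
The family $\mathcal F_2$ is read from right to left and consists, for all $\tau$ and $\sigma$, of the sets
\[
U=\{x_{\tau,\sigma}\}\cup Y_\tau\cup\{y^1_{\tau-2}\text{ if }\bit(\sigma)=1\}.
\]
Items with a step number below $1$ are omitted, and so is $x_{\tau-d+1,\gamma}$ unless $\tau$ is odd and $\tau>d$.
We ask only for $\mu\equiv\tau$ because this can be checked with bounded memory.
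The play will force $\mu=\tau$.

A \emph{scheme} is an acyclic plane digraph with one source and one sink, both of degree one.
Its other nodes are binary \emph{splits}, binary \emph{merges}, and \emph{ports}, which have one incoming and one outgoing edge.
A port is joined by a curve to an item or to an additional fuse, called \emph{private}.
An item has at most one port in each scheme, and a private fuse has two ports in the same scheme.
The curves at one item or private fuse form its \emph{link}.
A \emph{route} is a directed path from the source that does not visit two ports of the same fuse.
It \emph{reads} the items at its ports, and it is \emph{accepting} if it reaches the sink.

\begin{lemma}\label{lem:scheme}
There are schemes $S_1$ above the line of items and $S_2$ below it that have, together with their links, a narrow drawing with $O(M)$ segments.
The accepting routes of $S_i$ read exactly the members of $\mathcal F_i$, in their reading order.
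Every route of $S_i$ reads an initial part of such a member.
\end{lemma}
\begin{proof}
We first represent each family by a layered digraph with $O(1)$ nodes per layer and one transition between layers per item.
Each arc either reads the current item or skips it.
Each set $U$ lies within three consecutive positions, and $O(1)$ such sets meet any position.
So for $\mathcal F_2$ it suffices to have the nodes ``not started'' and ``finished'', and one node for each set in progress.
For fixed $\delta$ and fixed $\tau\bmod 4$, the same construction works for the sets $V$ and for the sets $W$.
The product of these two digraphs reads the unions $V\cup W$.
We take the union over the $4|\Sigma|$ cases and delete all nodes that are on no source--sink path.

Now draw the digraph with horizontal lanes.
To cross two adjacent lanes, put ports of new private fuses $p$ and $q$ on the upper and the lower lane.
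Merge the lanes, split them again, and put the second ports of $p$ and $q$ on the upper and the lower lane.
The link of $p$ runs above and that of $q$ below.
A route must change lanes to get through.
As in the crossing of~\cite{LS}, it matters that only one of the two lanes is used.

An item may have to be read on $k$ lanes, although it has only one port.
Use crossings to make these the lanes nearest to the items.
For each ordered pair $i\ne j$ of them, bring lane $i$ to the farthest of the $k$ places and give it a port of a new private fuse $p_{ij}$.
Merge the $k$ lanes, insert the port of the item, and split into $k$ lanes again.
Go through the pairs in reverse order, each time bringing lane $j$ to the farthest place and giving it the second port of $p_{ij}$.
These links are nested, so they do not cross.
A route entering on lane $i$ can leave on lane $i$ and on no other.

For each layer, split the nodes into their arcs, read the item in this way, and permute and merge the arcs into the next nodes.
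This takes constant space per layer.
\qed
\end{proof}

\subsection{Node and edge gadgets.}

Join the two sources by a wire of junctions that runs below everything; this wire is $s$.
With the schemes and their links, it forms a connected plane graph $\Gamma$.
Inside every face of $\Gamma$, draw a cycle of junctions along the boundary, called the \emph{sea} of that face.
The outer sea is $t$.
Open it at one point below $s$, so that both terminals lie on the outer face.

Replace every port, split, merge and sink by its gadget from Table~\ref{tab:gadgets}, and every edge of a scheme by four \emph{locks} in series.
The exit of a gadget is identified with the entrance of the next one.
Call the resulting graph $G$.

\begin{table}[ht]
\caption{The gadgets. Capital letters are junctions: $E,E'$ are entrances and $F,F'$ are exits.
The notation $a(E,F)$ describes a cell $a$ with neighbors $E$ and $F$.
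A star is the adjacent sea, and $*_l,*_r$ are the seas to the left and right of the edge.
Each gate and each fuse is also adjacent to one sea bordering its link.}
\label{tab:gadgets}
\centering\small
\begin{tabular}{l|p{6.2cm}|p{4.2cm}}
 & Cells & Exchanges (White, Black)\\ \hline
Lock & $a_1(E,D_1)$, $a_2(D_1,D_2)$, $a_3(D_2,D_3)$, $a_4(D_3,F)$, $b_1(D_1,F,*_r)$, $b_2(D_2,D_3,*_l)$, $b_3(D_3,*_l)$, $b_4(F,*_r)$
 & $(a_1,b_1),\dots,(a_4,b_4)$\\ \hline
Fuse $y$ & $a_1(E,D)$, $a_2(D,F)$, $b_2(F,*)$; $y$ is adjacent to $D$
 & $(a_1,y)$, $(a_2,b_2)$\\ \hline
Gate $x$ & $a_1(E,D_1)$, $a_2(D_1,D_2)$, $a_3(D_2,F)$, $b_1(D_1,K)$, $b_2(D_2,K)$, $b_3(F,*)$; $x$ is adjacent to $K$
 & $(a_1,b_1)$, $(a_2,b_2)$, $(a_3,b_3)$\\ \hline
Split & $a(E,F)$, $b(F,c,*)$, $c(D,b)$, $a_1(E,D)$, $a_2(D,F')$, $b_2(F',*)$
 & to $F$: $(a,b)$;\newline to $F'$: $(b,a)$, $(a_1,c)$, $(a_2,b_2)$\\ \hline
Merge & $a_1(E,D)$, $a_1'(E',D')$, $a_2(D,F)$, $a_2'(D',F)$, $b_1(D,D',*)$, $b_2(F,*)$
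 & from $E$: $(a_1,b_1)$, $(a_2,b_2)$;\newline from $E'$: $(a_1',b_1)$, $(a_2',b_2)$\\ \hline
Sink & $a(E,*)$ & White takes $a$
\end{tabular}
\end{table}

All gadgets are planar.
In a split, $b$ touches the sea between the two exits, and in a merge, $b_1$ touches the sea between the two entrances.
Every cell, including every gate and fuse, has degree at most three.
We replace junctions of larger degree by trees of junctions.
Then $G$ has maximum degree three and a narrow drawing with $O(M)$ segments.

Suppose that White has connected $s$ to the entrance of a gadget and, for a gate gadget, holds the gate.
In each listed exchange, her move threatens to connect $s$ to a sea by taking the cell of Black's reply.

\begin{lemma}\label{lem:run}
Suppose that White is to move and that Black holds at most one cell in the locks.
Suppose also that some accepting route has all its gates white, and all its fuses and all other cells of its gadgets free.
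Then White wins.
\end{lemma}
\begin{proof}
White plays the exchanges along the route.
She connects $s$ to a sea, either at the sink or as soon as Black omits a reply.
At that point Black holds at most two cells in the locks off the route.
Every edge off the route thus has two untouched locks.
White pairs their two cells $a_4$, and in each of them pairs $b_1$ with $b_4$ and $b_2$ with $b_3$.
Playing second, she obtains a cell of every pair, which joins the seas on the two sides of the edge.

The route visits at most one port of any link.
If a link has two ports, the two edges at an unvisited one are off the route, so the seas on both sides of the link get joined across them.
A link with one port has the same face on both sides.
The remaining part of $\Gamma$ is the route together with the wire $s$.
This is a path and does not separate the plane.
Hence all seas get joined to $t$.
\qed
\end{proof}

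We now describe how Black defends the gadgets.
In each scheme he keeps track of a \emph{token}, initially alive at the source.
It stands at the end of a white path from $s$, its \emph{trail}.
White's cell in the next exchange is its \emph{head}.
A token that has just reached a split is \emph{undecided} and has the two heads $a$ and $a_1$.
Black also declares disjoint pairs of free cells, called \emph{guards}.

Black \emph{kills} a token by taking its head.
To kill an undecided token, he takes $a$ and declares the guards $\{a_1,a_2\}$ and $\{b,c\}$.
When White takes a cell that is not an item, he applies the first suitable rule.
\begin{enumerate}
\item If the cell is in a guard whose other cell is free, he takes that cell.
\item If the cell is $a$, $a_1$, $b$, $c$ or $a_2$ in the split of an undecided token, he decides the token as follows.
\begin{itemize}
\item After $a$, he takes $b$ and declares $\{a_1,a_2\}$. The token moves to $F$.
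\item After $a_1$, he takes $a$ and declares $\{b,c\}$. The token moves to $D$.
\item After $b$, he takes $a$. The next exchange is $(a_1,c)$.
\item After $c$ or $a_2$, he takes $a_1$. The next exchange is $(a,b)$.
\end{itemize}
\item If the cell is the head of a live token, the token advances and he completes the exchange.
When the token reaches the exit of a merge from $E$, he declares $\{a_1',a_2'\}$, and symmetrically from $E'$.
There are two exceptions, in which the token dies after White's move $a_1$.
At a fuse that is already black, he takes $a_2$.
At a gate that is not white, he takes the gate if it is free, and declares $\{a_2,a_3\}$ and $\{b_1,b_2\}$.
\item Otherwise he kills the token of the scheme to which the cell belongs, or passes if it is dead.
\end{enumerate}

A live token has followed a route, its \emph{history}.
The gates of the history are white, and its fuses were taken by Black under Rule~3.
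Call an extension of the history \emph{available} if it is a route whose further gates are white and whose further fuses are not black.
A live token is \emph{dangerous} if some available route is accepting or reaches a white fuse.

\begin{lemma}\label{lem:defence}
If no token is dangerous and White takes a cell that is not an item, the rules can be applied and no token becomes dangerous.
If Black also answers every move on an item by a kill, a move on an item or a pass, leaving no token dangerous, then he wins.
\end{lemma}
\begin{proof}
Apart from items and fuses already taken by Black, the cells of all exchanges still ahead of a live token are free.
Indeed, a white move on such a cell advances, decides or kills the token, and guards contain no such cells.
For the same reason, guards are free when declared.
A token that is not dangerous is neither at the sink nor in front of a white fuse.
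So the rules can be applied.
They give White no item and move live tokens only along available routes, and a white move on a private fuse kills its token.
Hence they create no danger.

Consider a path from $s$ to a sea that has no black cell, and look at its last vertex on a trail.
By Table~\ref{tab:gadgets}, the path continues through a head of a live token or in one of four ways.
\begin{itemize}
\item It leaves the entrance of a split through $a_1$, and $\{a_1,a_2\}$ is a guard.
It then contains $a_2$, or both $c$ and $b$.
In the latter case $b$ is not black, so $\{b,c\}$ is a guard.
\item It leaves $D$ in a split through $c$, and contains the guard $\{b,c\}$.
\item It leaves the exit of a merge backward through the unused branch.
Since $b_1$ is black, it contains the guard of that branch.
\item It leaves $D_1$ at a black gate where the token died.
It then contains the guard $\{a_2,a_3\}$ or the guard $\{b_1,b_2\}$.
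\end{itemize}
So each such path contains a head or a whole guard.
White never obtains a whole guard, and when she takes a head the prescribed reply restores this property before she is connected.
Thus she never joins $s$ to a sea.
\qed
\end{proof}

\subsection{Assembling the reduction.}

\begin{lemma}\label{lem:white}
If White wins the relay game, she wins on $G$.
\end{lemma}
\begin{proof}
At step $\tau$ she takes $x_{\tau,\sigma_\tau}$, following her strategy.
If Black takes $y_\tau^{1-\beta}$, she sets $\beta_\tau=\beta$ and continues.
At some step, at the latest at step $M$, he takes a cell $z\notin Y_\tau$.

Choose $U$ and $V\cup W$ according to the letters written so far, with $\mu=\tau$.
Their gates are white.
Their fuses lie in $Y_\tau\cup Y_{\tau+1}\cup\{y_{\tau-2}^{\beta_{\tau-2}}\}$, so they were free before $z$ was taken.
The two corresponding accepting routes share only a white gate and $Y_\tau$.
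One of them is therefore unaffected by $z$, and Lemma~\ref{lem:run} applies.
\qed
\end{proof}

\begin{lemma}\label{lem:black}
If Black wins the relay game, he wins on $G$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:defence}, we only need answers to moves on items.
If at most one token is dangerous after such a move, Black kills that token.
If none is, he kills any live token, or passes when both are dead.

As long as both tokens are alive, he maintains the following state, for some $\tau\le M$.
White's items are exactly the gates $x_{\rho,\sigma_\rho}$ with $\rho<\tau$.
For each $\rho<\tau$, Black has answered this gate by taking the free fuse $y_\rho^{1-\beta_\rho}$, which we call \emph{claimed}.
These letters and bits form a legal play that follows his winning strategy.

A claimed fuse is in the history of no live token, so it is on no available route.
Every member of either family contains, for some $\rho$, a gate of step $\rho$ and all of $Y_\rho$.
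Hence no token is dangerous in this state.

Suppose that White takes a fuse $y\in Y_\rho$.
There is still no available accepting route, and we show that at most one token can reach $y$.
If $\rho\ge\tau$, a route of $S_2$ must first read a gate of step $\rho$ or $\rho+2$, and none of these is white.
If $\rho<\tau$, the other fuse of $Y_\rho$ is claimed.
A route of $S_1$ reads $y^1_\rho$ only after $y^0_\rho$, and a route of $S_2$ reads $y^0_\rho$ only after $y^1_\rho$.
In each case at most one token is dangerous.

Suppose now that White takes a gate $x_{\rho,\sigma}$ and that both tokens become dangerous.
No fuse is white, so there are available accepting routes, reading sets $U$ and $V\cup W$.
As they avoid the claimed fuses, $U$ and $V$ are both defined from $(\rho,\sigma)$, and $\rho\ge\tau$.
If $\rho\ge3$, then $V$ contains a white gate of step $\rho-2$.
Therefore
\[ \rho\in\{\tau,\tau+1\}. \]
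The set $Y_{\mu+1}\subseteq W$ has no claimed fuse, so $\mu+1\ge\tau$.
If $\mu>1$, then $W$ contains a white gate of step $\mu-1$, which is not the new gate because $\mu-1\not\equiv\rho\pmod 4$.
Therefore
\[ \mu\in\{\tau-1,\tau\}. \]
Since $\mu\equiv\rho\pmod4$, we get $\mu=\rho=\tau$.

The white gates in $V\cup W$ now show that $(\sigma_{\tau-d+1},\sigma_{\tau-1},\sigma)$ is allowed.
For $\tau\ge3$, one of the two routes reads $y_{\tau-2}^{\bit(\sigma)}$.
This fuse is not claimed, so $\bit(\sigma)=\beta_{\tau-2}$.
Thus $\sigma$ is legal.
Black's strategy is winning, so $\tau<M$ and it prescribes a bit $\beta_\tau$.
The route of $S_2$ reads $Y_\tau$ after the new gate, hence beyond its history, so both fuses of $Y_\tau$ are free.
Black claims $y_\tau^{1-\beta_\tau}$, which gives the required state for $\tau+1$.
\qed
\end{proof}

\begin{lemma}\label{lem:boards}
For each of \Hex{} and \Tw{}, one can compute from $G$ a position with $O(1)$ rows and $O(M)$ columns, and a position on a square board of side $O(\sqrt M)$, that White wins exactly when she wins on $G$.
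\end{lemma}
\begin{proof}
Extend $s$ and $t$ by wires to the far left, with $t$ above $s$, and apply Lemma~\ref{lem:grid}.
The subdivision vertices are junctions.
For the square board, cut the drawing into $O(\sqrt M)$ parts of length $O(\sqrt M)$, at columns crossed only by straight horizontal wires.
Give every second part a half-turn, stack the parts, and reconnect them by nested U-turns.
In both cases, use a free margin on the left to lead $t$ to the top border and $s$ to the bottom border.
Keep the rest of the drawing at distance at least ten from all borders.

\paragraph{\Hex.}
Identify grid points with cells, using the coordinates of Section~2.
Junctions become white stones, cells of $G$ stay empty, and everything else is black.
The board has the additional adjacencies $\pm(1,1)$.
These only join junctions that already have a common neighboring junction, except at a cell of degree three.
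For such a cell at $(0,0)$, the neighbors $(1,0)$ and $(0,-1)$ touch.
Make $(1,0)$ black and make $(1,1)$ and $(2,1)$ white, which separates the three wires.
In a part that was turned, turn this correction as well.
White's connections are now exactly those of $G$.

\paragraph{\Tw.}
Map the grid point $(i,j)$ to the hole $(4i,4j)$.
Junctions become white pegs, and cells of $G$ stay empty.
Every other inner hole gets a white peg if its coordinate sum is odd, and a black peg if it is even.
Fill the border lines with pegs of their owners.

A knight's move changes the parity of the sum.
So every possible black link has an end in a border column, and Black can neither connect nor cross the drawing.
Away from the border rows, every possible white link joins a hole of the drawing to an odd hole.
Two holes of the drawing have a common knight neighbor exactly when they differ by $(\pm4,0)$ or $(0,\pm4)$.
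Hence White can connect only along an $s$--$t$ path of $G$.

Conversely, realize the edge from $p$ to $p+(4,0)$ through $p+(2,1)$, and the edge from $p$ to $p+(0,4)$ through $p+(1,2)$.
The links at a hole $p$ of the drawing lie in the square of side $4$ centered at $p$, so none of these links cross.
Those between existing pegs are present from the start, and White adds the others as she plays.
She therefore wins exactly when she wins on $G$; otherwise the position is drawn.
\qed
\end{proof}

\begin{theorem}\label{thm:twixt}
There is a constant $h$ such that \Tw{} and \Hex{} are \pspace-complete on boards with $h$ rows.
Under ETH, neither game can be solved in time $2^{o(n/\log n)}$ on $h\times n$ boards, or in time $2^{o(n^2/\log n)}$ on $n\times n$ boards.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:relay}, \ref{lem:white}, \ref{lem:black} and~\ref{lem:boards} give a polynomial reduction from quantified 3-CNF formulas.
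Lengthening the two terminal wires brings the number of rows to exactly $h$.

A formula with $N$ variables and clauses in total gives a board of area $O(N\log N)$, in either shape.
Either running time would thus decide 3-\textsc{sat} in time $2^{o(N)}$.
By the sparsification lemma of Impagliazzo, Paturi and Zane~\cite{IPZ}, this contradicts ETH.
\qed
\end{proof}

\section{Conclusion}

\Hav{}, \Tw{} and \Hex{} remain \pspace-complete when all empty cells lie in a constant number of rows.
In both reductions, the order of the moves relates parts of the board that are far apart.
It is enforced by the lengths of rings in \Hav{}, and by two simultaneous threats in \Tw{} and \Hex{}.

Our constant $h$ is large, and we have not tried to reduce it.
The smallest height at which each game becomes hard is open.
It is also open whether the logarithm can be removed from Theorem~\ref{thm:twixt}.
Finally, our \Hav{} reduction writes its weights in unary and does not give a comparable bound under ETH; such a bound would need a more compact construction.

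\end{document}
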